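# A Short Proof of the Convergence Rate in Errors-in-Variables Regression with Convolved Uniform Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Bai studied a kernel regression estimator for covariates contaminated by a sum of $\gamma$ independent, identically distributed uniform errors. Their main theorem gives the rate $n^{-2\beta/(2\beta+2\gamma+1)}$, in probability, for the squared error at a point where the design density is bounded below. It assumes a bounded regression function, local Hölder smoothness of order $\beta$, and moment conditions. We give a short, self-contained proof with the same estimator, hypotheses and tuning parameters. The mean of the deconvolution kernel is found by tiling a cube, and its second moment is bounded by the probability that it is nonzero times the square of its largest possible value. We also reprove their strong consistency theorem, keeping its other hypotheses but requiring two moments of the response instead of $8(\gamma+1)$.

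**Keywords:** nonparametric regression; errors in variables; uniform deconvolution; strong consistency; convergence rate

**MSC:** 62G08; 62G20

## 1. Introduction

Let $(X_j,\epsilon_j,\delta_j)$, $j\ge1$, be independent copies of a random vector $(X,\epsilon,\delta)$. We wish to estimate a function $m$ at a point $x$ from the data

$$W_j=X_j+\delta_j,\qquad Y_j=m(X_j)+\epsilon_j,\qquad j=1,\dots,n. \tag{1}$$

The covariate $X$ has an unknown density $f_X$. The noise $\epsilon$ is independent of $X$, with $E\epsilon=0$ and $E\epsilon^2<\infty$. The covariate error $\delta$ has a known distribution and is independent of $(X,Y)$, where $Y=m(X)+\epsilon$. We write $p:=mf_X$.

Fan and Truong [1] and Meister [2] treat this model by dividing by the characteristic function of $\delta$, which must therefore have no real zeros. Delaigle and Meister [3] allow periodic zeros under a support restriction. For density estimation with a single uniform error, Groeneboom and Jongbloed [4] and van Es [5] use explicit inversion formulas, and Bonnet et al. [6] adapt these to Poisson intensities. Belomestny and Goldenshluger [7] construct density estimators for a much wider class of errors through the Laplace transform; see also Goldenshluger and Kim [8].

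Guo and Bai [9] carry the construction of [7] over to model (1) when $\delta$ is a sum of $\gamma$ i.i.d. uniform variables. They prove strong consistency and, as their main result, a pointwise convergence rate under local smoothness, boundedness and moment conditions. Their proof of the rate is the only one we know for this estimator. It computes the mean in the Fourier domain, and reduces the variance to three series with combinatorial weights, which are bounded by arguments from [7].

We prove both theorems of [9] by conditioning on $(X,Y)$ and averaging over the uniform errors first. The mean and the variance then follow from one elementary lemma, which treats all $\gamma$ at once and does not involve $f_X$ or $m$. Transforms appear only when we identify our formula for the estimator with that of [9]. No result from the papers above is used in the proofs.

Section 2 fixes the error distribution and the function classes. Section 3 recalls the estimator and proves the key lemma. Section 4 treats consistency. Section 5 proves the main theorem and does not depend on Section 4.

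## 2. Preparation

Fix $\theta>0$ and an integer $\gamma\ge1$. Throughout the paper,

$$\delta=Z_1+\dots+Z_\gamma,\qquad Z_1,\dots,Z_\gamma\ \text{ independent and uniform on }[-\theta,\theta]. \tag{2}$$

The following classes are those of [9].

**Definition 1.** Let $A,\sigma,\beta>0$, and let $k$ be the largest integer strictly below $\beta$. The class $\mathscr H_{\sigma,\beta;x}(A)$ consists of all $g\in C^k(\mathbb R)$ with

$$|g^{(k)}(u)-g^{(k)}(v)|\le A|u-v|^{\beta-k}\qquad\text{for } u,v\in[x-\sigma,x+\sigma].$$

**Definition 2.** Let $r,B>0$. The class $\mathscr M_r(B)$ consists of all $g$ with $\|g\|_\infty\le B$ and $\int|u|^s|g(u)|\,du\le B$ for every $0<s\le r$.

**Definition 3.** Let $C_1,C_2,C_3>0$. The class $\mathscr P_{\beta,r;x}$ consists of all pairs $(m,f_X)$ with

$$f_X,\ p\in\mathscr H_{\sigma,\beta;x}(A)\cap\mathscr M_r(B),\qquad |m(x)|\le C_1,\qquad f_X(x)\ge C_2,\qquad \|m\|_\infty\le C_3 .$$

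We put $t_+:=\max\{t,0\}$. The letter $c$ denotes a constant that may change at each occurrence. It depends only on $\gamma$, $\theta$, $\beta$, $r$, $A$, $B$, $C_1$, $C_2$, $C_3$, $E\epsilon^2$ and the kernel $K$ introduced next.

## 3. Kernel Estimator

We use two conditions on a kernel $K$:

(i) $K\in C^\infty(\mathbb R)$, $\operatorname{supp}K\subseteq[-1,1]$ and $\int K(y)\,dy=1$;

(ii) $\int y^jK(y)\,dy=0$ for $j=1,\dots,k_0$.

Condition (i) is always assumed. Let $h>0$ and $K_h(u):=h^{-1}K(u/h)$. Let $N$ be a positive multiple of $\gamma$, and put $\Lambda:=\{0,1,\dots,N/\gamma\}^\gamma$. Define

$$L_\pm(t):=(\pm2\theta)^\gamma\sum_{l\in\Lambda}K_h^{(\gamma)}\big(t\mp\gamma\theta\mp2\theta(l_1+\dots+l_\gamma)\big). \tag{3}$$

These are exactly the cut-off kernels in equations (5) and (6) of [9]. Indeed, with $\hat K(z)=\int K(t)e^{-zt}dt$, Fourier inversion gives

$$\frac1{2\pi}\int \hat K(\mathrm ivh)(\mathrm iv)^\gamma e^{\mathrm ivu}\,dv=K_h^{(\gamma)}(u).$$

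Take $L:=L_+$ if $x\ge0$ and $L:=L_-$ if $x<0$. The estimator of [9] is

$$\tilde m(x):=\frac{\tilde p(x)}{\tilde f_X(x)},\qquad \tilde p(x):=\frac1n\sum_{j=1}^nY_jL(W_j-x),\qquad \tilde f_X(x):=\frac1n\sum_{j=1}^nL(W_j-x).$$

It may be given any value when the denominator vanishes.

We make two reductions. First, by (3), $L_-(t)$ built from $K$ equals $L_+(-t)$ built from $K(-\,\cdot)$. Replacing $X,\delta,x,m,K$ by $-X,-\delta,-x,m(-\,\cdot),K(-\,\cdot)$ preserves all our hypotheses. *In the proofs we may therefore assume that $x\ge0$ and $L=L_+$.*

Second, we treat numerator and denominator together. Let $(V,g)$ stand for either $(Y,p)$ or $(1,f_X)$, with $V_j=Y_j$ or $V_j=1$ accordingly. In both theorems below, $EV^2<\infty$. Then

$$\tilde g(x)=\frac1n\sum_{j=1}^nV_jL(W_j-x),\qquad E[V\phi(X)]=\int\phi(u)g(u)\,du \tag{4}$$

for every bounded measurable $\phi$.

**Lemma 1.** *Let (2) and (i) hold, let $0<h<\theta$, and put $T:=2\theta(N/\gamma+1)$. For every $t\in\mathbb R$,*

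$$\text{(a)}\quad EL_+(t+\delta)=\sum_{q=0}^\gamma(-1)^q\binom\gamma qK_h(t-qT),$$

$$\text{(b)}\quad EL_+^2(t+\delta)\le c\,h^{-2\gamma-1}(1+t_+)^{2\gamma-2}.$$

**Proof.** The variables $U_i:=\theta-Z_i$ are independent and uniform on $[0,2\theta]$, and

$$L_+(t+\delta)=(2\theta)^\gamma\sum_{l\in\Lambda}K_h^{(\gamma)}\Big(t-\sum_{i=1}^\gamma(U_i+2\theta l_i)\Big). \tag{5}$$

(a) The vector $(U_i+2\theta l_i)_{i\le\gamma}$ has density $(2\theta)^{-\gamma}$ on the cube $2\theta l+[0,2\theta]^\gamma$. As $l$ runs over $\Lambda$, these cubes tile $[0,T]^\gamma$. Hence

$$EL_+(t+\delta)=\int_{[0,T]^\gamma}K_h^{(\gamma)}(t-u_1-\dots-u_\gamma)\,du_1\cdots du_\gamma .$$

Applying $\int_0^T\phi'(s-u)\,du=\phi(s)-\phi(s-T)$ once in each variable gives (a).

(b) The term of (5) with index $l$ vanishes unless

$$\Big|t-\sum_{i=1}^\gamma(U_i+2\theta l_i)\Big|\le h. \tag{6}$$

This has two consequences.

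*Few terms are nonzero.* Inequality (6) forces $0\le2\theta l_i\le t_++\theta$ for each $i$. Since $h<\theta$, it also allows at most one value of $l_1$ once $l_2,\dots,l_\gamma$ are given. So at most $(2+t_+/(2\theta))^{\gamma-1}$ terms are nonzero. As $\|K_h^{(\gamma)}\|_\infty=h^{-\gamma-1}\|K^{(\gamma)}\|_\infty$, we get

$$|L_+(t+\delta)|\le c\,h^{-\gamma-1}(1+t_+)^{\gamma-1}.$$

*The sum is rarely nonzero.* Inequality (6) forces $t-U_1-\dots-U_\gamma$ to lie within $h$ of the lattice $2\theta\mathbb Z$. Given $U_2,\dots,U_\gamma$, this variable is uniform on an interval of length $2\theta$, which is one full period. Hence

$$P[L_+(t+\delta)\ne0]\le h/\theta .$$

Multiplying the square of the first bound by the second proves (b). □

**Lemma 2.** *In the setting of Lemma 1, let $x\ge0$, $EV^2<\infty$ and $g\in\mathscr M_r(B)$. Then*

$$|E\tilde g(x)-g(x)|\le\Big|\int_{-1}^1K(y)\,[g(x+hy)-g(x)]\,dy\Big|+\frac{c}{hN^r}. \tag{7}$$

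**Proof.** Condition on $(X,Y)$ and apply Lemma 1(a) with $t=X-x$. By (4),

$$E\tilde g(x)=\sum_{q=0}^\gamma(-1)^q\binom\gamma q\int K_h(u-x-qT)\,g(u)\,du .$$

The term $q=0$ equals $\int K(y)g(x+hy)\,dy$. For $q\ge1$, the integrand vanishes unless $u\ge T-h\ge2\theta N/\gamma$. Since $\int|u|^r|g(u)|\,du\le B$, each such integral is at most $h^{-1}\|K\|_\infty B\,(2\theta N/\gamma)^{-r}$ in absolute value. Together with $\int K=1$, this gives (7). □

**Remark 1.** The real-variable form (3) appears in [7, Section 4.2] without the cut-off, and in [9] with it. Lemma 1(a) is a pointwise version of equation (17) of [9], which is derived there by Fourier transforms. For $\gamma=1$, the tiling is the telescoping argument of [4–6]. Also for $\gamma=1$, van Es uses the disjoint supports of the shifted kernels and the uniformity of the observation modulo the period [5, Lemmas 4.1 and 4.2 of the arXiv version]. Lemma 1(b) builds on these two observations. Its point is that, once $X$ is fixed, they and a crude count suffice for every $\gamma$, uniformly in $N$.

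## 4. Strong Consistency

Recall that $x$ is a Lebesgue point of $g$ if $\int_{-1}^1|g(x+hy)-g(x)|\,dy\to0$ as $h\to0$.

**Theorem 1.** *In model (1) with errors (2), assume that $f_X,p\in\mathscr M_r(B)$ for some $r>\frac12$, that $EY^2<\infty$, and that $K$ satisfies (i). Let $x$ be a Lebesgue point of $f_X$ and of $p$, with $f_X(x)\ne0$. If $h=n^{-\frac1{6(\gamma+1)}}$ and $n^{\frac1{3(\gamma+1)}}\le N\le2n^{\frac1{3(\gamma+1)}}$ for all large $n$, then*

$$\lim_{n\to\infty}\tilde m(x)=m(x)\qquad\text{almost surely.}$$

**Proof.** Since $f_X(x)\neq0$, it is enough to show that $\tilde g(x)\to g(x)$ almost surely for both choices of $(V,g)$. For large $n$ we have $h<\theta$ and $h^{-2}\le N\le2h^{-2}$. The first term on the right of (7) tends to zero at a Lebesgue point, and the second is at most $ch^{2r-1}$. Thus $E\tilde g(x)\to g(x)$.

Bounding every term of (3) by its supremum, and using $\sqrt n=h^{-3\gamma-3}$, gives

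$$\|L\|_\infty\le cN^\gamma h^{-\gamma-1}\le ch^{-3\gamma-1}=c\sqrt n\,h^2 .$$

Fix a sign and put $\xi_j:=\pm V_jL(W_j-x)/(nh^2)$ for $j\le n$. Then $\xi_j^2\le cV_j^2/n$.

For real $u$, the positive numbers $1-u+u^2$ and $1+u+u^2$ have product $1+u^2+u^4\ge1$. Since $e^{u^2-u}\ge1-u+u^2$, it follows that

$$e^{u-u^2}\le1+u+u^2. \tag{8}$$

Hence $Ee^{\xi_j-\xi_j^2}\le e^{E\xi_j+E\xi_j^2}$. By independence,

$$S_n:=\sum_{j=1}^n\big(\xi_j-E\xi_j-\xi_j^2-E\xi_j^2\big)\qquad\text{satisfies}\qquad Ee^{S_n}\le1 .$$

Markov's inequality gives $P[S_n>2\log n]\le n^{-2}$. Apply the Borel–Cantelli lemma for each of the two signs. Almost surely, for all large $n$,

$$|\tilde g(x)-E\tilde g(x)|=h^2\Big|\sum_{j=1}^n(\xi_j-E\xi_j)\Big|\le h^2\Big(2\log n+\frac cn\sum_{j=1}^nV_j^2+c\,EV^2\Big).$$

The right side tends to zero almost surely, by the strong law of large numbers and $h^2\log n\to0$. □

**Remark 2.** Theorem 1 of [9] is this statement under the stronger assumption $E|Y|^{8(\gamma+1)}<\infty$. Its proof expands a moment of order $8(\gamma+1)$ as a multiple Fourier integral. Inequality (8) replaces that expansion. The device of subtracting both $\xi_j^2$ and $E\xi_j^2$ in the exponent comes from the theory of self-normalized sums, and sharper forms are known; see Bercu and Touati [10] and Delyon [11].

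## 5. Convergence Rate

We now prove the main result, Theorem 2 of [9].

**Theorem 2.** *In model (1) with errors (2), let $r=2\gamma-2$ if $\gamma>1$, and let $r>0$ be arbitrary if $\gamma=1$. Let $K$ satisfy (i) and (ii) with $k_0\ge\beta$. Take*

$$h=n^{-\frac1{2\beta+2\gamma+1}},\qquad N\ge n^{\frac{\beta+1}{r(2\beta+2\gamma+1)}},\qquad \varepsilon_n=n^{-\frac{2\beta}{2\beta+2\gamma+1}} .$$

*Then, for every $C>0$ and every $n$ such that $h<\min\{\theta,\sigma\}$,*

$$\sup_{(m,f_X)\in\mathscr P_{\beta,r;x}}P\big[|\tilde m(x)-m(x)|^2\ge C\varepsilon_n\big]\le c\Big(\varepsilon_n+\frac1C\Big). \tag{9}$$

*In particular,*

$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_{(m,f_X)\in\mathscr P_{\beta,r;x}}P\big[|\tilde m(x)-m(x)|^2\ge C\varepsilon_n\big]=0 .$$

**Proof.** The parameters satisfy $h^{2\beta}=(nh^{2\gamma+1})^{-1}=\varepsilon_n$ and $(hN^r)^{-1}\le h^\beta$.

*Variance.* For both choices of $V$ we have $E[V^2\mid X]\le1+C_3^2+E\epsilon^2$. Condition on $(X,Y)$ and apply Lemma 1(b) with $t=X-x$. Since $x\ge0$, we have $t_+\le|X|$, and so

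$$\operatorname{var}\tilde g(x)\le\frac1nE\big[V^2L^2(X-x+\delta)\big]\le\frac{c}{nh^{2\gamma+1}}\,E(1+|X|)^{2\gamma-2}\le c\,\varepsilon_n . \tag{10}$$

The last step is trivial if $\gamma=1$, and uses $E|X|^{2\gamma-2}\le B$ otherwise.

*Bias.* By Taylor's formula and Definition 1, for $|y|\le1$,

$$\Big|g(x+hy)-g(x)-\sum_{j=1}^k\frac{g^{(j)}(x)}{j!}(hy)^j\Big|\le Ah^\beta .$$

The sum integrates to zero against $K$, by (ii) and $k<\beta\le k_0$. Lemma 2 therefore gives $|E\tilde g(x)-g(x)|\le ch^\beta$. Combining this with (10), we find that

$$D:=|\tilde p(x)-p(x)|+|\tilde f_X(x)-f_X(x)|\qquad\text{satisfies}\qquad ED^2\le c\,\varepsilon_n .$$

*The quotient.* If $D<C_2/2$, then $\tilde f_X(x)>C_2/2$ and

$$|\tilde m(x)-m(x)|=\frac{\big|\tilde p(x)-p(x)-m(x)\,[\tilde f_X(x)-f_X(x)]\big|}{\tilde f_X(x)}\le\frac{2(1+C_1)}{C_2}\,D .$$

By Markov's inequality,

$$P\big[|\tilde m(x)-m(x)|^2\ge C\varepsilon_n\big]\le P\Big[D^2\ge\frac{C_2^2}4\Big]+P\Big[D^2\ge\frac{C_2^2\,C\varepsilon_n}{4(1+C_1)^2}\Big]\le c\,\varepsilon_n+\frac cC .$$

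The constant does not depend on $(m,f_X)$, so (9) holds. Letting $n\to\infty$ and then $C\to\infty$ gives the last assertion. □

**Remark 3.** The main saving is in the variance. Equations (33)–(43) of [9] regroup the kernel by weak compositions and expand its square. They then bound the mass of $W_1$ on each of $N+1$ intervals by three integrals of $f_X$, and sum three weighted series, referring to [7] when $\gamma>1$. Lemma 1(b) and the single line (10) replace all of these steps. The Taylor estimate, the tail bound in Lemma 2 and the passage to the quotient are standard, and play the same roles in [9].

**Remark 4.** Like the theorem it reproves, Theorem 2 is an upper bound. The optimality of the rate, mentioned in Remark 5 of [9], is a separate statement that we do not treat.

## References

1. Fan, J.; Truong, Y.K. Nonparametric regression with errors in variables. *Ann. Stat.* **1993**, *21*, 1900–1925.
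2. Meister, A. *Deconvolution Problems in Nonparametric Statistics*; Springer: Berlin, Germany, 2009.
3. Delaigle, A.; Meister, A. Nonparametric function estimation under Fourier-oscillating noise. *Stat. Sin.* **2011**, *21*, 1065–1092.
4. Groeneboom, P.; Jongbloed, G. Density estimation in the uniform deconvolution model. *Stat. Neerl.* **2003**, *57*, 136–157.
5. van Es, B. Combining kernel estimators in the uniform deconvolution problem. *Stat. Neerl.* **2011**, *65*, 275–296; arXiv:math/0211079.
6. Bonnet, A.; Lacour, C.; Picard, F.; Rivoirard, V. Uniform deconvolution for Poisson point processes. *J. Mach. Learn. Res.* **2022**, *23*; arXiv:2010.04557.
7. Belomestny, D.; Goldenshluger, A. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Stat.* **2021**, *49*, 615–649; arXiv:1907.11024.
8. Goldenshluger, A.; Kim, T. Density deconvolution with non-standard error distributions: Rates of convergence and adaptive estimation. *Electron. J. Stat.* **2021**, *15*, 3394–3427.
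9. Guo, H.; Bai, Q. Regression estimation with errors in the variables via the Laplace transform. *Axioms* **2023**, *12*, 992.
10. Bercu, B.; Touati, A. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **2008**, *18*, 1848–1869.
11. Delyon, B. Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* **2009**, *14*, 752–779.
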